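# When Can the Graph Transformation Be Skipped? Undecidable Logical Expressiveness of GNNs over Multi-Relational and Temporal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

On undirected graphs with one relation, graph neural networks (GNNs) with global readout express every node classifier of FOC₂, the two-variable logic with counting. Chen and Wang showed that with several relations the corresponding networks, R²-GNNs, miss some of these classifiers, and that a linear-time graph transformation recovers them all. We ask which classifiers need the transformation. Although equivalence of FOC₂ formulas is decidable, this question is not: with two relations and no node labels, the set of FOC₂ formulas expressible by an R²-GNN is Σ⁰₂-complete. Hence no recursively enumerable fragment of FOC₂ describes what the two formalisms have in common. The question remains undecidable for networks with sum aggregation and integer weights. It is also undecidable on which FOC₂-definable graph classes R²-GNNs capture FOC₂. Finally, there are classifiers that take at most 21 layers with the transformation and finitely many without it, where the latter number is not bounded by any computable function of the formula's size. We extend the main theorem to temporal graphs with two snapshots and to directed graphs with one relation.

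## 1 Introduction

A relational GNN aggregates the messages of each relation separately. A node learns what its $p$-neighbours look like and what its $q$-neighbours look like, but it is not told whether they are the same nodes. Chen and Wang [2023] showed that this matters for logical expressiveness. With one undirected relation, GNNs with readout capture all of FOC₂ [Barceló et al., 2020]. With two, their R²-GNNs cannot express

$$\mathrm{dbl}(x):=\exists y\,\big(p(x,y)\wedge q(x,y)\big).$$

Chen and Wang gave two remedies. One restricts the input to *simple* graphs, where no pair of nodes carries two relations. The other preprocesses the input by a graph transformation $F$. Either restores all of FOC₂.

Their Figure 3 accordingly draws FOC₂ and R²-GNN as two overlapping regions inside R²-GNN∘$F$. To our knowledge, the overlap has not been studied. One would expect it to consist of the formulas that can be written with one relation per quantifier, that is, graded modal logic with global counting. Three questions arise. (1) Which FOC₂ classifiers are expressible without $F$? (2) On which graph classes, beyond the simple ones, are they all expressible? (3) When $F$ can be skipped, how many extra layers does that cost?

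We show that none of these questions has an effective answer.

- Membership in the overlap is Σ⁰₂-complete, so it is strictly harder than the halting problem. The expected description fails, and so does every other recursively enumerable fragment of FOC₂.
- Whether R²-GNNs capture FOC₂ on the models of a given FOC₂ sentence is Σ⁰₂-hard. Whether a given classifier is expressible on every class of graphs of bounded size is Π⁰₁-complete.
- The number of layers saved by $F$ has no computable bound, even for formulas of quantifier depth 7 and even with an oracle for the halting problem.

## 2 Preliminaries

### 2.1 Multi-relational Graphs

Unless stated otherwise, a *graph* has a finite nonempty node set $V$, two symmetric irreflexive relations $p,q$, and no unary predicates. This is the setting of Chen and Wang's counterexample. We write $N_p(v)$ and $N_q(v)$ for neighbourhoods. A graph is *simple* if $p$ and $q$ are disjoint. A graph class is *bounded* if its graphs have a bounded number of nodes. When no class is mentioned, we mean the class of all graphs.

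The transformed graph $F(G)$ replaces the edges between each adjacent pair $a,b$ by a path $a,\,ab,\,ba,\,b$ through two new nodes. The outer edges carry a new relation *aux1*. The middle edge carries a new relation *aux2* together with the relations that joined $a$ and $b$. A unary predicate marks the original nodes.

### 2.2 Graph Neural Networks

An *R²-GNN* starts from features that encode the unary predicates, or from the constant 1 if there are none. Each of its finitely many layers computes a node's new feature from its old feature, one aggregate of its neighbours' features for each relation, and a readout of the features of all nodes. A final function returns true or false. As in Chen and Wang [2023], all these functions are arbitrary.

Their *0/1-GNNs* are the special case in which every layer has the form

$$\mathbf x_v\leftarrow f\Big(B\mathbf x_v+A_p\sum_{u\in N_p(v)}\mathbf x_u+A_q\sum_{u\in N_q(v)}\mathbf x_u+R\sum_{u\in V}\mathbf x_u+\mathbf b\Big),$$

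with integer parameters and $f(x)=\max(0,\min(x,1))$. We use the name of an architecture for the set of classifiers it expresses.

**Definition 1.** The *colours* of a node $v$ in a graph $G$ are given by $\chi_0(v)=0$ and

$$\chi_{t+1}(v)=\Big(\chi_t(v),\ \{\!\{\chi_t(u):u\in N_p(v)\}\!\},\ \{\!\{\chi_t(u):u\in N_q(v)\}\!\},\ \{\!\{\chi_t(u):u\in V\}\!\}\Big).$$

For a classifier $\varphi$, let $\mathrm{layers}(\varphi)$ be the least $L$ such that $\varphi$ is a function of $\chi_L$ across all graphs, or $\infty$ if there is none.

A feature computed by $t$ layers is a function of $\chi_t$. Conversely, $t$ layers can compute an integer code of $\chi_t$. So, on any graph class, the $L$-layer R²-GNNs express exactly the classifiers that are functions of $\chi_L$.

### 2.3 Logic FOC₂ Formulas

FOC₂ is first-order logic with equality, two reusable variables $x,y$, and quantifiers $\exists^{\ge n}$. A formula with at most one free variable is a node classifier. Finite satisfiability of FOC₂ is decidable [Grädel et al., 1997], and therefore so is equivalence on graphs. We write $\mathrm{Mod}(\Gamma)$ for the class of graphs that satisfy a sentence $\Gamma$.

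A problem is Π⁰₁ if it has the form $\forall n\,D$, and Σ⁰₂ if it has the form $\exists m\,\forall n\,D$, where $D$ is decidable.

## 3 Related Work

Barceló et al. [2022] relate relational GNNs to colour refinement. Without readout, the first-order classifiers they express form a graded modal logic [Huang et al., 2023]. With readout, Hauke and Wałęga [2025] found first-order classifiers outside FOC₂ that GNNs express. Funk and Kojelis [2026] obtained such classifiers with sum aggregation. They also proved that, for one relation and bounded degree, the expressible first-order classifiers are those of graded modal logic with global counting. Our question lies inside FOC₂, where undecidability cannot be inherited from the logic. We borrow from Hauke and Wałęga the idea that distinct degrees can serve as node names, with which a GNN checks facts it otherwise cannot see.

Benedikt et al. [2024] reduce Hilbert's tenth problem to satisfiability of GNNs with readout. Their input is a network, which can itself compare unbounded counts. Ours is a formula, which cannot. Like such reductions, we multiply by giving all nodes of a set equally many children.

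The closest result we know is that of Kuijer et al. [2025]: it is undecidable whether *two* FOC₂ formulas can be separated by a counting-free two-variable formula. We borrow their idea of storing a counter as a number of mutually indistinguishable nodes. The corresponding definability problems for a *single* formula are decidable in every case they settle. Ours is a definability problem, and our networks count exactly.

Rohatgi et al. [2024] show that keeping states on edges saves depth when memory is limited. Our depth separation assumes no limit on memory.

## 4 Which FOC₂ Classifiers Do R²-GNNs Capture?

**Theorem 2.** *The following hold, already for formulas of quantifier depth at most 7.*

1. *Deciding whether a given FOC₂ classifier is in R²-GNN is Σ⁰₂-complete.*
2. *For every family $\mathcal A$ of classifiers with 0/1-GNN ⊆ $\mathcal A$ ⊆ R²-GNN, it is undecidable whether a given FOC₂ classifier is in $\mathcal A$.*

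The second part shows that undecidability does not depend on allowing arbitrary functions. It covers, for instance, ReLU networks with sum aggregation and readout. Two undirected relations are necessary, since with one the answer is always yes.

**Corollary 2.1.** *No recursively enumerable set of FOC₂ formulas defines exactly the classifiers in FOC₂ ∩ R²-GNN. In particular, graded modal logic with global counting is strictly smaller than this intersection.*

All proofs are in the Appendix. The following example shows the mechanism behind them.

**Example 3.** Call a node a hub if it has at least two $p$-neighbours. Consider the sentence saying that there are exactly two hubs, that they are not adjacent, that every other node has exactly one $p$-edge and one $q$-edge, both ending at hubs, and that exactly one hub satisfies dbl.

This sentence mentions dbl, yet an R²-GNN expresses it. In each of its models, the hub that satisfies dbl has the larger total degree. So the network may reject whenever the two degrees are equal. Otherwise the degrees name the hubs, and every node can see whether its two edges end at the same hub.

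In general, a sentence whose $q$-edges all touch two hubs is expressible as soon as a fixed number of layers tells the hubs apart in all its models. We therefore examine what it means for the hubs to stay alike. Suppose that nodes with a property $\alpha$ send both edges to one hub, nodes with a disjoint property $\beta$ send both to the other, and all remaining nodes send one to each. Then the hubs stay alike only if $\alpha$ and $\beta$ are equally frequent *inside every colour class*.

The nodes of a colour class have equal degrees, so these equalities suffice to multiply numbers and to run a counter machine. We obtain a sentence for which the number of layers needed is bounded exactly when the runs of a given program are.

The same sentences answer our second question. Simple graphs are the models of $\neg\exists x\,\mathrm{dbl}(x)$, so it is natural to specify graph classes by FOC₂ sentences.

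**Theorem 4.** *Given an FOC₂ sentence $\Gamma$, deciding whether FOC₂ ⊆ R²-GNN on $\mathrm{Mod}(\Gamma)$ is Σ⁰₂-hard. Deciding whether the single classifier dbl is in R²-GNN on $\mathrm{Mod}(\Gamma)$ is Σ⁰₂-complete. Both statements hold for sentences $\Gamma$ that are true in all simple graphs.*

One may also allow a different network for each bound on the graph size. This changes the problem but does not make it decidable.

**Theorem 5.** *Deciding whether a given FOC₂ classifier is in R²-GNN on every bounded graph class is Π⁰₁-complete. Moreover, the hardness results of Theorem 2 hold for classifiers that have this property.*

## 5 Layers Saved by the Graph Transformation

After the transformation, three layers per quantifier suffice. Without it, a network may have to wait for colour refinement to break a symmetry, and quantifier depth does not limit the wait.

**Theorem 6.** *Let $g:\mathbb N\to\mathbb N$ be computable with an oracle for the halting problem. There is an FOC₂ classifier $\varphi$ that an R²-GNN computes on $F(G)$ with 21 layers, while*

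$$g(|\varphi|)<\mathrm{layers}(\varphi)<\infty .$$

*If $g$ is computable, $\varphi$ can be chosen in 0/1-GNN.*

Chen and Wang [2023, Theorem 6] show that on bounded classes $L$ layers translate into quantifier depth $L$. Theorem 6 rules out any computable bound in the opposite direction.

## 6 Temporal and Directed Graphs

Chen and Wang's collapse $H$ turns a temporal graph into a static one by giving each snapshot its own copy of each predicate. For directed graphs, their networks aggregate over each relation and its inverse. In both settings one relation is enough for our main result.

**Theorem 7.** *The following problems are Σ⁰₂-complete.*

1. *Over temporal graphs with one undirected relation and two snapshots, is a given FOC₂ classifier over the temporal predicates in R²-GNN∘$H$?*
2. *Over directed graphs with one relation, its inverse and two unary predicates, is a given FOC₂ classifier in R²-GNN?*

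## 7 Conclusion

The graph transformation takes linear time, but no algorithm can tell when it is needed or bound the depth it saves. Our hard formulas are built for this purpose, and we make no claim about classifiers met in practice. They use nodes of unbounded degree, so decidability on graphs of bounded degree remains open. We have also not determined whether the first problem of Theorem 4 lies in Σ⁰₂.

# Appendix

## A Preliminaries for Proofs

### A.1 Formulas without $q$

A formula is *$q$-free* if it does not mention $q$. The next lemma is essentially the single-relation theorem of Barceló et al. [2020].

**Lemma 8.** *Regard given 0/1 features as unary predicates. Every $q$-free FOC₂ classifier can be evaluated by appending 0/1-GNN layers. If it has quantifier depth $n$ and uses no unary predicates, it is a function of $\chi_n$.*

*Proof.* We use induction on the quantifier depth. A 0/1-GNN layer can copy features and compute negations and conjunctions. Consider $\exists^{\ge c}y\,\psi(x,y)$, and distinguish cases by the truth values of the maximal subformulas of $\psi$ in which $y$ is not free. In each case, $\psi$ reduces to a formula $\psi_=(y)$, $\psi_p(y)$ or $\psi_0(y)$, according to whether $x=y$, $p(x,y)$ or neither holds. The number of witnesses at $v$ is

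$$\psi_=(v)-\psi_0(v)+\sum_{u\in N_p(v)}\big(\psi_p(u)-\psi_0(u)\big)+\sum_{u\in V}\psi_0(u).$$

One 0/1-GNN layer compares this number with $c$. If the subformulas are functions of $\chi_{n-1}$, the case and the number are functions of $\chi_n$. ∎

### A.2 Programs

*Terms* in the variables $\xi_1,\dots,\xi_k$ are generated by $\tau::=1\mid\tau+\tau\mid\xi_i\cdot\tau$. Every nonzero polynomial with coefficients in $\mathbb N$ can be written as a term. A *two-counter machine* has finitely many states, an initial state and finitely many transitions. Each transition has a source state, a target state and an operation $\mathrm{inc}_j$, $\mathrm{dec}_j$ or $\mathrm{zero}_j$, with $j\in\{1,2\}$.

**Definition 9.** A *program* $\Pi=(P,Q,I,M)$ consists of three terms in $k\ge0$ variables and a two-counter machine. A *run of length $m\ge0$* consists of a $k$-tuple $d$ of positive integers with $P(d)=Q(d)$ and a sequence of $m$ transitions that $M$ can execute from its initial state with counters $(I(d),0)$. Counters must stay nonnegative, and $\mathrm{zero}_j$ requires counter $j$ to be 0. The program is *bounded* if the lengths of its runs are bounded.

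A *subterm* of $\Pi$ is an occurrence of a term in $P$, $Q$ or $I$. Different occurrences count as different subterms.

We use three classical facts. Let $W_e$ be the $e$-th recursively enumerable set of positive integers.

- From $e$ one can compute terms $P,Q$ such that $W_e$ is the set of first coordinates of the positive integer solutions of $P=Q$. In particular, having no such solution is Π⁰₁-complete. This is the Davis–Putnam–Robinson–Matiyasevich theorem [Davis, 1973].
- The set $\{e:W_e\text{ is finite}\}$ is Σ⁰₂-complete, and so is not decidable with an oracle for the halting problem [Soare, 1987].
- It is undecidable whether a deterministic two-counter machine started with counters $(1,0)$ halts [Minsky, 1967].

### A.3 The sentence of a program

Fix a program $\Pi$. We introduce several abbreviations. The *bits* are the symbols $U,Z,W,C_1,C_2$, and $T_\tau$ for each subterm $\tau$. Informally, the number of $U$-nodes is the unit in which the bits $T_\tau$ and $C_j$ measure terms and counters. The bit $W$ selects one child, and $Z$ becomes visible only where a run stops.

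**Sorts.** A *leaf* is a node with exactly one $p$-neighbour. We give distinct numbers $n\ge2$ to the following sorts:

- the sort *hub*;
- the *base* sorts $\mathit{root}$, $\mathit{arg}_i$ for $1\le i\le k$, $\mathit{step}_{\delta,a}$ for each transition $\delta$ and $a\in\mathbb Z_3$, $\mathit{end}_0$ and $\mathit{end}_1$;
- the *port* sorts $\mathit{port}_b$ for each bit $b$, and $\mathit{port}_\theta$ for each test $\theta$ listed below.

A node has the sort numbered $n$ if exactly $n$ of its $p$-neighbours are leaves. Thus sorts are disjoint and are defined by $q$-free formulas of quantifier depth 2. A root has *level* 0. A node of sort $\mathit{step}_{\delta,a}$ has level $a$ and transition $\delta$. We write $\mathrm{inc}_j$ and $\mathrm{dec}_j$ also for the property of being a step with that operation.

**Parents.** Let $\mathrm{par}(x,y)$ say that $p(x,y)$ holds and that one of the following is true:

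- $x$ is an arg and $y$ is a root;
- $x$ is a step of some level $a$, and $y$ is a root or step of level $a-1$;
- $x$ is an end and $y$ is a root or step;
- $x$ is a port and $y$ is a base node.

We then call $y$ a *parent* of $x$ and $x$ a *child* of $y$. A *successor* is a child that is a step or an end. For a unary formula $\gamma$ and a bit $b$, put

$$\gamma^\uparrow(x):=\exists y\,\big(\mathrm{par}(x,y)\wedge\gamma(y)\big),\qquad b(x):=\exists y\,\big(\mathrm{par}(y,x)\wedge \mathit{port}_b(y)\wedge\mathrm{dbl}(y)\big).$$

**Tests.** A *test* is one of the following pairs $(\alpha,\beta)$ of unary formulas. Both formulas are understood to be false outside the sorts indicated.

- **(T1)** At roots: $(T_\tau,U)$ for each subterm $\tau=1$; $(T_\tau,\,T_\sigma\vee T_{\sigma'})$ for each subterm $\tau=\sigma+\sigma'$; and $(T_P,T_Q)$.
- **(T2)** At nodes of sort $\mathit{arg}_i$: $(W\wedge T_\tau^\uparrow,\ T_\sigma^\uparrow)$ for each subterm $\tau=\xi_i\cdot\sigma$.
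- **(T3)** At steps, for $j=1,2$: $(C_j\wedge\neg C_j^\uparrow,\ U\wedge\mathrm{inc}_j)$ and $(\neg C_j\wedge C_j^\uparrow,\ U\wedge\mathrm{dec}_j)$.
- **(T4)** At roots: $(Z,\neg Z)$.

We identify a unary formula with the set it defines. A set $K$ of base nodes *passes* a test $(\alpha,\beta)$ if $|K\cap\alpha|=|K\cap\beta|$, and *fails* it otherwise.

**Definition 10.** The sentence $\varphi_\Pi$ is the conjunction of the following axioms.

- **(A1)** There are exactly two hubs, and every $q$-edge has a hub as an endpoint. Every port has exactly one hub among its $p$-neighbours and exactly one among its $q$-neighbours.
- **(A2)** Every arg, step, end and port has exactly one parent. Every base node has exactly one child of each port sort. Every root and step has exactly one successor.
- **(A3)** The transition of a step starts in the initial state if the parent is a root, and otherwise in the target state of the parent's transition.
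- **(A4)** Some root satisfies $U$. At every root, at most one $T_\tau$ holds, $C_1\leftrightarrow T_I$ holds, and $C_2$ is false. For each $i$, every root has exactly one child of sort $\mathit{arg}_i$ that satisfies $W$.
- **(A5)** Every step and end satisfies $U\leftrightarrow U^\uparrow$ and $Z\leftrightarrow Z^\uparrow$. An end satisfies $Z$ iff its sort is $\mathit{end}_1$. A step with operation $\mathrm{zero}_j$ satisfies $\neg C_j$.
- **(A6)** For each test $\theta=(\alpha,\beta)$ and each $\gamma\in\{\alpha\wedge\neg\beta,\ \beta\wedge\neg\alpha\}$,
$$\exists x\,\Big(\mathit{hub}(x)\wedge\forall y\,\Big(\mathit{port}_\theta(y)\to\big((p(x,y)\wedge q(x,y))\leftrightarrow\gamma^\uparrow(y)\big)\Big)\Big).$$

This is an FOC₂ sentence, computable from $\Pi$. Bits have quantifier depth 3 and test formulas have depth at most 4. So (A6) has depth at most 7, and the other axioms have smaller depth.

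## B Proof of Theorem 2

We show that $\varphi_\Pi$ is in R²-GNN iff $\Pi$ is bounded.

### B.1 Bounded programs

A *flag* is a 0/1 feature defined on all graphs. It *names* a graph if the graph has exactly two hubs, exactly one of them is flagged, and every $q$-edge has a hub as an endpoint.

**Lemma 11.** *Given a flag and an FOC₂ classifier $\psi$, appended 0/1-GNN layers can decide whether the flag names the input graph and, if it does, evaluate $\psi$.*

*Proof.* By Lemma 8 we can compute the features $h_0$, "unflagged hub", and $h_1$, "flagged hub". One more layer computes $n_i$, "has a $q$-neighbour in $h_i$", and the feature "has a $q$-neighbour that is not a hub". Being named is a $q$-free sentence in these features. On a named graph,

$$q(x,y)\ \leftrightarrow\ \bigvee_{i=0,1}\big(h_i(x)\wedge n_i(y)\big)\vee\big(n_i(x)\wedge h_i(y)\big).$$

Substituting the right side makes $\psi$ $q$-free, and Lemma 8 applies again. ∎

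For a set $K$ of base nodes and a test $\theta$, let $K^\theta$ be the set of their children of sort $\mathit{port}_\theta$. The *excess* of a hub $s$ on $K^\theta$ is

$$|N_p(s)\cap K^\theta|+|N_q(s)\cap K^\theta|-|K^\theta|.$$

Under (A1), the excesses of the two hubs sum to zero.

**Lemma 12.** *If $G\models\varphi_\Pi$ and $K$ fails $\theta=(\alpha,\beta)$, then one hub has positive excess on $K^\theta$ and the other has negative excess.*

*Proof.* Let $s$ and $s'$ witness (A6) for $\alpha\wedge\neg\beta$ and $\beta\wedge\neg\alpha$, respectively. Some node of $K$ satisfies exactly one of these formulas, and it has a $\theta$-port. Hence $s\ne s'$.

A port contributes $1$ to the excess of $s$ if both its hub edges go to $s$, contributes $-1$ if both go to $s'$, and contributes $0$ otherwise. The parent map is a bijection from $K^\theta$ to $K$. So the excess of $s$ is $|K\cap\alpha|-|K\cap\beta|\neq0$. ∎

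Let $d$ be a $k$-tuple of positive integers, and let $w=(w_1,\dots,w_h)$, with $h\geq 0$, be a sequence of step or end sorts. The *slices* of $(d,w)$ are the following sets.

- $K_0$ consists of the roots that have exactly $d_i$ children of sort $\mathit{arg}_i$ for each $i$, and that are followed by a chain of successors of sorts $w_1,\dots,w_h$.
- $K_t$, for $1\le t\le h$, consists of the successors of nodes in $K_{t-1}$.
- $Y_i$ consists of the children of sort $\mathit{arg}_i$ of nodes in $K_0$.

The set $K_0$ has a $q$-free definition of quantifier depth at most $h+3$, and each passage to children adds one quantifier. So for every slice $K$, the set $K^\theta$ has a $q$-free definition of depth at most $2h+5$. This bound does not depend on $d$.

**Lemma 13.** *Suppose that $G$ satisfies (A1)–(A5), that $K_0$ meets $U$, and that all slices of $(d,w)$ pass (T1)–(T3). Then $P(d)=Q(d)$. If $w$ consists of step sorts, then $d$ and the transitions of $w$ form a run of length $h$.*

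*Proof.* Let $u=|K_0\cap U|>0$. We show by induction on $\tau$ that $|K_0\cap T_\tau|=\tau(d)\,u$. For $\tau=1$ this is (T1). For a sum it follows from (T1), since $T_\sigma$ and $T_{\sigma'}$ are disjoint on roots. For $\tau=\xi_i\cdot\sigma$, axioms (A2) and (A4) and test (T2) give

$$|K_0\cap T_\tau|=|Y_i\cap W\cap T_\tau^\uparrow|=|Y_i\cap T_\sigma^\uparrow|=d_i\,|K_0\cap T_\sigma|.$$

The test $(T_P,T_Q)$ now yields $P(d)=Q(d)$.

Suppose $w$ consists of step sorts. By (A2), all nodes of $K_t$ have sort $w_t$, and the parent map is a bijection from $K_t$ to $K_{t-1}$. By (A5), $|K_t\cap U|=u$. Put $c_j(t)=|K_t\cap C_j|/u\ge0$.

By (A4), $(c_1(0),c_2(0))=(I(d),0)$. By (T3), the difference $c_j(t)-c_j(t-1)$ is $1$ if the operation of $w_t$ is $\mathrm{inc}_j$, is $-1$ if it is $\mathrm{dec}_j$, and is $0$ otherwise. If the operation is $\mathrm{zero}_j$, then (A5) gives $c_j(t-1)=c_j(t)=0$. The states match by (A3). ∎

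**Proposition 14.** *If $\Pi$ is bounded, some R²-GNN computes a flag that names every model of $\varphi_\Pi$, and $\varphi_\Pi$ is in R²-GNN. If moreover $k=0$, the same holds for 0/1-GNN.*

*Proof.* Suppose no run is longer than $N$, and let $G\models\varphi_\Pi$. Choose a root that satisfies $U$, and let $d$ list its numbers of arg children. Follow its successors for $N+1$ moves, stopping earlier if an end is reached, and let $w$ list their sorts. The chosen root lies in $K_0$.

Some slice of $(d,w)$ fails some test. Indeed, if $w$ finishes with an end sort, then (A5) makes $Z$ constant on the nonempty set $K_0$, which therefore fails (T4). Otherwise $w$ consists of $N+1$ step sorts, and if all tests were passed, Lemma 13 would give a run of length $N+1$.

Let the slice $K$ fail $\theta$. By Lemma 8, $K^\theta$ is a union of $\chi_{2N+7}$-classes. By Lemma 12, the two hubs then have different colours $\chi_{2N+8}$. Fix a linear order on colours, and flag a hub if no hub has a smaller $\chi_{2N+8}$. This flag is a function of $\chi_{2N+9}$, and it names every model of $\varphi_\Pi$.

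If $k=0$, there are only finitely many choices of a sequence $w$ of length at most $N+1$, a slice $K$ and a test $\theta$. For the $j$-th choice, a 0/1-GNN computes membership in $K^\theta$ by Lemma 8, and then the feature $e_j$, "hub with positive excess on $K^\theta$". In a model of $\varphi_\Pi$, each $e_j$ holds at no more than one hub, and some $e_j$ holds at one. So we can use the flag

$$\bigvee_j\Big(e_j(x)\wedge\bigwedge_{i<j}\neg\exists y\,e_i(y)\Big).$$

In either case, apply Lemma 11. The network rejects graphs that are not named and evaluates $\varphi_\Pi$ on the others. This is correct on all graphs, because every model is named. ∎

### B.2 Long runs

**Proposition 15.** *If $\Pi$ has a run of length $m$, there are a model $G$ of $\varphi_\Pi$ and a simple graph $G'$ on the same nodes such that every node has the same colour $\chi_m$ in both. Hence $\mathrm{layers}(\varphi_\Pi)>m$.*

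*Proof.* The second claim follows from the first, since no node of a simple graph satisfies $U$, and so $G'$ violates (A4).

Let the run be $d,\delta_1,\dots,\delta_m$. Take a set $X$ of size $m+\sum_\tau\tau(d)$, an element $x_0\in X$, and pairwise disjoint subsets $X_\tau$ of size $\tau(d)$. Put $S_1^0=X_I$ and $S_2^0=\emptyset$. Obtain $S_j^t\subseteq X$ from $S_j^{t-1}$ by adding one element if $\delta_t$ increments counter $j$, removing one if it decrements it, and changing nothing otherwise. Then $|S_j^t|$ is the value of counter $j$ at time $t$.

*The common part of the graphs.* For each $(x,z,c)\in X\times\{0,1\}^2$, build a tree of $p$-edges. It has a root with $d_i$ children of sort $\mathit{arg}_i$ for each $i$. From the root starts a path of $m$ steps, the $t$-th of sort $\mathit{step}_{\delta_t,\,t\bmod3}$, followed by a node of sort $\mathit{end}_z$. Every base node gets one port of each sort. Add two hubs $s_0,s_1$.

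Give all these nodes their intended sorts by attaching new leaves. Each receives at least two, so the leaves of the graph are exactly the new nodes, and these have no sort. The levels modulo 3 ensure that par is the intended parent relation.

*The intended bits.* On the base nodes of the tree $(x,z,c)$:

- $U$ holds everywhere if $x=x_0$, and $Z$ holds everywhere if $z=1$;
- $T_\tau$ holds at the root if $x\in X_\tau$;
- $W$ holds at one child of each arg sort;
- $C_j$ holds at the $t$-th step if $x\in S_j^t$, where the root counts as step 0;
- all other bits are false.

These values determine intended values for the test formulas.

*The hub edges.* In $G'$, each port of the tree $(x,z,c)$ has a $p$-edge to $s_c$ and a $q$-edge to $s_{1-c}$. So $G'$ is simple. The graph $G$ is the same, with two exceptions.

- A $b$-port whose parent is intended to have the bit $b$ sends both edges to $s_c$.
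- For $\theta=(\alpha,\beta)$, a $\theta$-port sends both edges to $s_0$ if its parent is intended to satisfy $\alpha\wedge\neg\beta$, and both to $s_1$ if its parent is intended to satisfy $\beta\wedge\neg\alpha$.

The first rule gives all bits their intended values in $G$, so (A1)–(A5) hold. The second rule gives (A6). Thus $G\models\varphi_\Pi$.

*Cells.* The *role* of a base node is "root", "$\mathit{arg}_i$", "$t$-th step" or "end". The role of a port is its sort together with the role of its parent. The two hubs share a role. The role of a leaf is "leaf" together with the role of its neighbour.

Roots, args and hubs have *height* 0, the $t$-th step has height $t$, and ends have height $m+1$. A port has the height of its parent, and a leaf has that of its neighbour.

For $0\le t\le m$, partition the nodes by role, and split each role of height greater than $m-t$ according to $z$. Call the parts *$t$-cells*. The $(t+1)$-cells refine the $t$-cells. Roles of height $m+1$ are always split, and roles of height 0 never are.

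*Every cell of base nodes passes every test in $G$.* Fix $z$. Then $2$ roots satisfy $U$ and $2\tau(d)$ roots satisfy $T_\tau$. This gives (T1), because the sets $X_\tau$ are disjoint and $P(d)=Q(d)$. In (T2), the two counts are $2\tau(d)$ and $2d_i\sigma(d)$, which are equal. In (T3), both counts are 2 if the step has the operation in question, and both are 0 otherwise. So (T1)–(T3) are passed by every role for each $z$ separately. Finally, (T4) concerns only the roots, which form a single cell, and half of them have $z=1$.

*In both graphs, each hub is $p$-adjacent to exactly half of every cell of ports, and $q$-adjacent to exactly half.* In $G$, consider first the ports changed by the second rule. Since the cell of their parents passes the test, equally many of them are joined to $s_0$ and to $s_1$. All other ports of $G$, and all ports of $G'$, are paired off within their cell by flipping $c$, which exchanges the two hubs.

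*Colours.* We show by induction on $t\le m$ that $\chi_t$ takes a single value on each $t$-cell, and that this value is the same in $G$ and $G'$. This is clear for $t=0$. Assume it for some $t<m$. The multisets of all colours $\chi_t$ then agree in the two graphs.

It remains to check the following for each $t$-cell $Y$. The numbers of $p$- and $q$-neighbours of a node $v$ in $Y$ depend only on the $(t+1)$-cell of $v$, and not on the graph.

- If $v$ is a hub, this follows from the previous paragraph and from the fact that the hubs have equally many leaves.
- If $Y$ is the cell of hubs, the numbers are $(1,1)$ for a port, $(1,0)$ for a leaf of a hub, and $(0,0)$ otherwise.
- All remaining edges are tree edges, common to both graphs. The number of neighbours of $v$ in a given role depends only on the role of $v$, except that the number of leaves at an end also depends on $z$. That value of $z$ is fixed by the cell of the end. If $Y$ is part of a split role adjacent to the role of $v$, then its height exceeds $m-t$. So the height of $v$ exceeds $m-t-1$, and the $(t+1)$-cell of $v$ fixes $z$. It therefore determines whether these neighbours lie in $Y$.

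This completes the induction. ∎

### B.3 The reductions

*Proof of Theorem 2.* A classifier $\varphi$ is in R²-GNN iff there is an $L$ such that any two nodes, in any two graphs, that have equal $\chi_L$ agree on $\varphi$. This condition is Σ⁰₂.

For hardness, given $e$, take the terms $P,Q$ that represent $W_e$. Let $I=\xi_1\cdot1$, and let $M$ have one state and one transition, with operation $\mathrm{dec}_1$. This program $\Pi_e$ has a run of length $m$ iff $W_e$ has an element $n\ge m$. By Propositions 14 and 15, $\varphi_{\Pi_e}$ is in R²-GNN iff $W_e$ is finite. This proves part 1.

For part 2, given a deterministic machine $M$, take $\Pi_M=(1,1,1,M)$ with $k=0$. If $M$ halts, then $\varphi_{\Pi_M}$ is in 0/1-GNN, and hence in $\mathcal A$. Otherwise it is not in R²-GNN, and hence not in $\mathcal A$. ∎

*Proof of Corollary 2.1.* Given such a set, we could enumerate the FOC₂ formulas in R²-GNN by testing equivalence with its members. But a Σ⁰₂-complete set is not recursively enumerable. Graded modal logic with global counting is a decidable set of formulas, and 0/1-GNNs evaluate each of its operators in one layer. So it is contained in the intersection, and the containment is strict. ∎

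## C Proof of Theorem 4

Let $\Gamma_e=\varphi_{\Pi_e}\vee\neg\exists x\,\mathrm{dbl}(x)$.

Suppose $W_e$ is finite, and let $\psi$ be an FOC₂ classifier. Every model of $\Gamma_e$ is either named by the flag of Proposition 14 or simple. Lemma 11 recognises named graphs and evaluates $\psi$ on them. By Chen and Wang [2023, Theorem 4], some R²-GNN evaluates $\psi$ on all simple graphs. Run the two networks in parallel, and use the first answer exactly when the graph is named. Thus FOC₂ ⊆ R²-GNN on $\mathrm{Mod}(\Gamma_e)$.

Suppose $W_e$ is infinite. For each $m$, both graphs of Proposition 15 are models of $\Gamma_e$. Some port satisfies dbl in $G$. It has the same colour $\chi_m$ in $G'$, where it does not satisfy dbl. So dbl is not in R²-GNN on $\mathrm{Mod}(\Gamma_e)$.

Both problems are therefore Σ⁰₂-hard. The upper bound for dbl follows as in Theorem 2, quantifying over models of $\Gamma$ only. ∎

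## D Proof of Theorem 5

Fix $n$. The colours $\chi_t$ induce successively finer partitions of the finite set of pointed graphs with at most $n$ nodes, taken up to isomorphism. Once two consecutive partitions coincide, all later ones do. So we can decide whether $\varphi$ is in R²-GNN on these graphs. Quantifying over $n$ gives a Π⁰₁ condition.

For hardness, given $P$ and $Q$, let $\Pi=(P,Q,1,M)$, where $M$ has no transitions. Build $\varphi^-$ like $\varphi_\Pi$, but omit the test (T4).

If $P=Q$ has no positive solution, apply Lemma 13 with $w$ empty and with $d$ taken from a root that satisfies $U$. It shows that in every model of $\varphi^-$ some slice fails a test. The rest of the proof of Proposition 14, with $N=0$, puts $\varphi^-$ in R²-GNN on all graphs.

If there is a solution, carry out the construction of Proposition 15 with $m=0$, keeping only the trees with $z=0$. For every $t$, use the roles as $t$-cells. Every role of base nodes passes (T1)–(T3), so the induction continues for all $t$. Hence $\varphi^-$ is not in R²-GNN on the bounded class $\{G,G'\}$.

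For the last claim, we show that every $\varphi_\Pi$ is in R²-GNN on the graphs with at most $N$ nodes. In a model, the chain of successors from a root never repeats a node, because parents are unique and a root has none. So it reaches an end within $N$ moves. The proof of Proposition 14 then finds a failure of (T4) without any assumption on $\Pi$, and continues unchanged. ∎

## E Proof of Theorem 6

We first show that a classifier of quantifier depth $n$ needs at most $3n$ layers on $F(G)$. The argument follows the three-layer simulation of Chen and Wang [2023, Theorem 9].

Suppose each original node stores the values of the unary subformulas of depth at most $j$. In one layer, each new node $ab$ copies the values of $a$. In the next, it receives the values of $b$ from $ba$ and records which of $p,q$ join it to $ba$. In the third, $a$ collects these records and reads out the values of all original nodes. By subtraction, it also obtains the multiset of values at its non-neighbours. This determines all unary subformulas of depth $j+1$ at $a$. Thus 21 layers suffice for every $\varphi_\Pi$.

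Now suppose that no $\varphi_{\Pi_e}$ satisfies the inequalities of the theorem. Then $W_e$ is finite iff $\mathrm{layers}(\varphi_{\Pi_e})\le g(|\varphi_{\Pi_e}|)$. For a given $L$, the statement $\mathrm{layers}(\varphi)\le L$ is Π⁰₁. So an oracle for the halting problem would decide whether $W_e$ is finite, which is impossible.

Finally, let $g$ be computable. If $M$ halts after $m$ transitions, then $\varphi_{\Pi_M}$ is in 0/1-GNN and $m<\mathrm{layers}(\varphi_{\Pi_M})<\infty$. If this number of layers were always at most $g(|\varphi_{\Pi_M}|)$, we could decide halting by simulating that many transitions. ∎

## F Proof of Theorem 7

The collapse $H$ is a bijection from the temporal graphs of part 1 onto our graphs, with $p$ and $q$ the edges of the two snapshots. So part 1 follows from Theorem 2.

For part 2, the upper bound is as before. Let $D$ be a directed graph with relation $r$, and read its two unary predicates as a label $\lambda(v)\in\{0,1,2,3\}$. Define a graph $D^\circ$ on the same nodes. Whenever $\lambda(u)<\lambda(v)$, join $u$ and $v$ by $p$ if $r(u,v)$ holds, and by $q$ if $r(v,u)$ holds. Substituting these definitions into $\varphi_\Pi$ gives an FOC₂ sentence $\varphi^\circ_\Pi$ that holds in $D$ iff $\varphi_\Pi$ holds in $D^\circ$.

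The $p$-neighbours of $v$ in $D^\circ$ are its out-neighbours of larger label and its in-neighbours of smaller label. For $q$ the directions are reversed. So an R²-GNN on $D$ can simulate any R²-GNN on $D^\circ$, and $\varphi^\circ_\Pi$ is expressible when $\Pi$ is bounded.

Conversely, take $G$ and $G'$ from Proposition 15. Label the hubs 2, their leaves 0, and each tree node by the parity of its distance from the root within its tree. Adjacent nodes get different labels, and labels depend only on roles. Direct each $p$-edge towards its larger label and each $q$-edge towards its smaller label. This gives $D$ and $D'$ with $D^\circ=G$ and $D'^\circ=G'$.

The numbers of out- and in-neighbours of a node in a cell are its numbers of $p$- and $q$-neighbours there, in an order fixed by the two roles. So the induction of Proposition 15 applies, and $m$ layers do not distinguish $D$ from $D'$. Hence $\varphi^\circ_{\Pi_e}$ is in R²-GNN iff $W_e$ is finite. ∎
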